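# Local Robustness Can Cost Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness-based bounds estimate the true error of a model from its behavior on the areas of a partition of the data space. Than, Phan and Vu showed that a local version of these bounds is meaningful for the Bayes classifier when the partition is adapted to the data distribution. We ask whether a model that is learned from data can always achieve the same. We show that this can take exponentially more samples than learning itself. For every $d\ge 600$ we construct a binary class of VC dimension at most $d$ on which, with up to $2^{d/72}$ samples, no learning algorithm and no partition can guarantee a better bound than a coin flip. The partition may depend on the unknown distribution, and its size may be any number fixed in advance. Empirical risk minimization learns the same class from $O(d)$ samples. A majority vote makes the bound small with $2^{O(d)}$ samples, so the worst-case cost of local robustness is $2^{\Theta(d)}$. The same exponential factor was recently removed from sample compression and from adversarially robust learning. Here it is necessary.

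**Keywords:** Model robustness, generalization ability, VC dimension, sample complexity

## 1 Introduction

A model is locally robust if its loss changes little inside each area of a partition of the data space. Xu and Mannor [1] proved that this property implies generalization, and argued that a weak form of it is also necessary. Kawaguchi et al. [2] reduced the uncertainty term in their bound.

Than, Phan and Vu [3] observed that one bad area ruins those bounds, even for the Bayes classifier. They replaced the worst area by a weighted average over the areas. With a partition adapted to the data distribution, this repairs the bound for the Bayes classifier. For networks trained on ImageNet, however, the version that measures the largest change of the loss inside each area remained vacuous. They named the coarseness of the partition as one possible reason.

This leaves a basic question open. *If a problem can be learned from few samples, is there always an algorithm and a partition for which a robustness-based bound shows it?* The Bayes classifier is fixed in advance, so a partition can be drawn around its mistakes. A learned model has to place its mistakes in areas that were chosen before the sample was drawn.

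We answer the question in the negative. Our contributions are the following.

- We construct classes of VC dimension at most $d$ for which *every algorithm and every partition* need $2^{\Omega(d)}$ samples to guarantee a bound below $1/2$. The obstruction lies in the robustness term, and it remains when the uncertainty term is removed.
- We identify its cause. On these classes, a test point with arbitrarily small maximal correlation with the training set can be unpredictable.
- We show that $2^{O(d)}$ samples and two areas always suffice. The worst-case cost is therefore $2^{\Theta(d)}$, against $\Theta(d)$ for learning.
- We show that linear classifiers pay a smaller price. Their cost is quadratic in the dimension, up to logarithmic factors.

*Roadmap:* Section 2 defines the best possible robustness-based bound and reviews related work. Section 3 states the results, Section 4 constructs the hard class, and Section 5 concludes. The proofs are in the appendices.

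## 2 Backgrounds and related work

*Notations:* We consider binary classification on $\mathcal Z=\mathcal X\times\{0,1\}$ with the 0-1 loss $\ell$. The expected and empirical losses of a model $h$ are $F(P,h)$ and $F(S,h)$, where $S\sim P^n$. A distribution $P$ is *realizable* by a class $\mathcal H$ if $F(P,h)=0$ for some $h\in\mathcal H$. A learning algorithm $\mathcal A$ may be randomized, and its output $\mathcal A_S$ need not belong to $\mathcal H$. We make the usual measurability assumptions.

The dual VC dimension $d^*$ of $\mathcal H$ is the VC dimension of the functions $h\mapsto h(x)$, $x\in\mathcal X$. A class of VC dimension $d$ has $d^*<2^{d+1}$ [9].

For a partition $\Gamma=\{\mathcal Z_1,\dots,\mathcal Z_K\}$ of $\mathcal Z$, let $n_i$ be the number of samples in $\mathcal Z_i$, and let $T_S=\{i:n_i>0\}$.

### 2.1 Robustness-based bounds

For $i\in T_S$ let $\epsilon_i(h)=\sup_{s\in S\cap \mathcal Z_i,\,z\in\mathcal Z_i}|\ell(h,s)-\ell(h,z)|$.

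**Theorem 1** ([3]). *Fix $\Gamma$ and $\delta\in(0,1)$, and let $h=\mathcal A_S$. With probability at least $1-\delta$,*

$$F(P,h)\le F(S,h)+\sum_{i\in T_S}\frac{n_i}{n}\epsilon_i(h)+g_2, \tag{1}$$

*where $g_2=(\sqrt2+1)\sqrt{|T_S|\ln(2K/\delta)/n}+2|T_S|\ln(2K/\delta)/n$.*

The bound of [2] has a global robustness level, which is at least $\max_i\epsilon_i(h)$, in place of the sum. The bound of [1] also has $g_1=\sqrt{(2K\ln2+2\ln(1/\delta))/n}$ in place of $g_2$.

### 2.2 The best possible bound and an obstruction to it

All three bounds charge each area with the worst loss inside it. If the masses of the areas were known, they could be replaced by the *envelope*

$$U(P,\Gamma,h)=\sum_{i=1}^K P(\mathcal Z_i)\sup_{z\in\mathcal Z_i}\ell(h,z).$$

This is the total mass of the areas in which $h$ makes a mistake.

**Lemma 2.1.** *With probability at least $1-\delta$, the right side of (1) is at least $U(P,\Gamma,h)$. The same holds for the two earlier bounds.*

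**Definition 1.** The *best robustness-based bound* for $\mathcal H$ is

$$R(\mathcal H,n,K)=\inf_{\mathcal A}\ \sup_{P\text{ realizable}}\ \inf_{|\Gamma|\le K}\ \mathbb E\,U(P,\Gamma,\mathcal A_S).$$

The partition is chosen with full knowledge of $P$ and $\mathcal A$. This covers the partition used for the Bayes classifier in [3]. It also covers partitions built from independent data or pretrained features [3, 4].

We always have $R(\mathcal H,n,2)\le 1/2$: output a uniformly random constant classifier and partition by label. So $1/2$ is the trivial value.

Our lower bounds use test points that depend on the training set. A *coupling* is a random pair $(S,z)$ with $S\sim P^n$ and $z\sim P$, independent of the random seed of the algorithm.

**Lemma 2.2.** *For every coupling, algorithm and partition,*

$$\mathbb E\,U(P,\Gamma,\mathcal A_S)\ \ge\ \mathbb E\,\ell(\mathcal A_S,z)-\Delta,\qquad \Delta=\frac12\,\mathbb E\sum_i\big|\Pr(z\in\mathcal Z_i\mid S)-P(\mathcal Z_i)\big|.$$

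### 2.3 Related work

Limits of other approaches to generalization are known, including uniform convergence [11], PAC-Bayes [12] and algorithm-independent bounds [13]. We know of no superpolynomial lower bound for robustness-based bounds that applies to all algorithms and to distribution-dependent partitions.

Adams and Nobel [14] showed that, for a VC class and a fixed distribution, some finite partition makes every member of the class constant on most areas. Point-line incidences over finite fields show that the size of such a partition cannot be bounded in terms of the VC dimension [15, 16]. We borrow this use of incidences. Those results concern all members of a class at once, and do not prevent a learner from choosing a robust member or leaving the class.

Moran and Yehudayoff [5] used majority votes of $O(d^*)$ hypotheses to obtain sample compression schemes of size $2^{O(d)}$. Montasser, Hanneke and Srebro [6] used the same idea for adversarially robust learning, and our upper bound is another application of it. In those two problems the exponential factor turned out to be unnecessary. Cai et al. [7] gave near-quadratic compression schemes, and Hanneke and Shaeiri [8] obtained the optimal VC rates for adversarially robust learning. Replicability of the prediction at each fixed input also has polynomial cost [20].

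Strong lower bounds were recently found for stable compression [17], proper compression [18] and private learning [19]. They restrict the scheme or the learner in ways that Definition 1 does not.

Our main external tool is Otto's construction of finite groups without short coset cycles [21], which was developed in finite model theory.

## 3 The sample cost of local robustness

### 3.1 Lower bounds

The following is our main result. The proofs for this section are in Appendix C.

**Theorem 2** (Exponential cost). *For every integer $d\ge600$ there is a class $\mathcal H$ of binary classifiers on a countable domain, with VC dimension at most $d$, such that*

$$R(\mathcal H,n,K)=\frac12\qquad\text{for all } n\le 2^{d/72}\text{ and all }K\ge2 .$$

Every algorithm that returns a consistent member of $\mathcal H$ has expected error at most $\varepsilon$ after $O(\frac d\varepsilon\ln\frac1\varepsilon)$ samples [10]. So there is an exponentially long range of sample sizes in which learning succeeds and local robustness gives no guarantee.

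In Theorem 2 the number of areas is fixed before the distribution. For the actual bounds this restriction disappears, because very large partitions have a large uncertainty term.

**Corollary 1.** *Let $\mathcal H$ and $n$ be as in Theorem 2, and let $\eta>0$. For every algorithm there is a realizable $P$ such that, for every finite partition, the right side of (1) has expectation at least $1/2-\delta-\eta$. The same holds for the bounds of [1] and [2] described above.*

Theorem 2 follows from Lemma 2.2 and the next result, which does not mention partitions.

**Theorem 3** (Weakly dependent test points). *Let $\mathcal H$ and $n$ be as in Theorem 2, and let $\eta>0$. For every algorithm there are a realizable $P$ and a coupling $(S,z)$ such that*

$$\mathbb E\,\ell(\mathcal A_S,z)\ge\tfrac12-\eta\qquad\text{and}\qquad \operatorname{Var}\big(\mathbb E[\psi(z)\mid S]\big)\le\eta\operatorname{Var}\psi(z)\quad\text{for all }\psi:\mathcal Z\to\mathbb R .$$

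**Remark 1.** The lower bound in Theorem 2 survives three changes of the setting.

- The partition may depend on the seed of the algorithm, since Lemma 2.2 can be applied for each seed.
- The partition may be selected *after training* from a list that depends on $P$ and has any length fixed in advance. The common refinement of the list has a bounded number of areas, and refining cannot increase $U$.
- The classes may overlap. If each label is flipped independently with a fixed probability below $1/2$, the proof is unchanged.

**Remark 2.** Than, Phan and Vu also give a bound in which the supremum in $\epsilon_i$ is replaced by an average under the unknown distribution $P$. For a consistent model and $K=1$, its robustness term equals $F(P,h)$. Theorem 2 therefore separates their two notions of robustness exponentially.

### 3.2 Tightness

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ have VC dimension $d\ge1$ and dual VC dimension $d^*$, and let $\varepsilon\in(0,1/2)$. If*

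$$n\ge C\,\frac d\varepsilon\,\ln\frac1\varepsilon\,\Big(d^*+\ln\frac1\varepsilon\Big),$$

*then $R(\mathcal H,n,2)\le\varepsilon$. For the same algorithm and partition, the first two terms on the right side of (1) have total expectation at most $2\varepsilon$.*

Fix $\varepsilon\in(0,1/2)$ and $K\ge2$. By Theorems 2 and 4, the number of samples needed for $R\le\varepsilon$, in the worst case over classes of VC dimension at most $d$, is $2^{\Theta(d)}$.

### 3.3 Linear classifiers

Homogeneous halfspaces in $\mathbb R^D$ have $d=d^*=D$. Theorem 4 gives $O(D^2)$ samples for fixed $\varepsilon$. The next result shows that this is optimal up to logarithmic factors, for partitions with at most $n$ areas.

**Theorem 5.** *For homogeneous halfspaces in $\mathbb R^D$ and $K\ge2$,*

$$R(\mathcal H,n,K)\ \ge\ \frac12-\frac1{n+1}-\frac{6\ln(n+1)\sqrt{n\ln K}}{D}.$$

## 4 The hard class

We build many distributions so that a typical training set of one is also a training set of another, and the two disagree on the label of a typical instance. The difficulty is to extend their labels to total functions of small VC dimension. We glue the supports so that every small part of the domain is tree-like. We then spread the labels outwards from each support by a rule that remembers very little.

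Fix $d\ge600$, $n=\lfloor2^{d/72}\rfloor$ and a prime $q>2n^4$.

### 4.1 Types and faces

A *line* is a set $\{p+t(1,c,c^2):t\in\mathbb F_q\}$ with $p\in\mathbb F_q^3$ and $c\in\mathbb F_q$. Two distinct points lie on at most one line. Each point shares a line with at most $q^2$ points, itself included.

A *type* is a tuple $j=(\lambda_j;p_{j,1},\dots,p_{j,n})$ of one line and $n$ arbitrary points of $\mathbb F_q^3$. Put $B_j=\{p_{j,1},\dots,p_{j,n}\}$. Two types $j,j'$ are *apart* if no line meets both $B_j$ and $B_{j'}$. In particular, types that are apart are distinct.

A *face* is a tuple $f=(i;j_1,\dots,j_n)$ of pairwise apart types with $p_{i,t}\in\lambda_{j_t}$ for every $t$. We call $i$ its *center*. Let $\Phi$ be the set of faces, and let $\alpha_j\subseteq\Phi$ be the set of faces in which $j$ occurs.

Number the types $1,\dots,L$ in any order, and identify each type with its number. Add a *root type* $0$ with $\lambda_0=\emptyset$ and $\alpha_0=\emptyset$. Put $N=2^{d+2}d(L+1)^L$.

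### 4.2 The domain

For a group $G$ generated by $\Phi$ and a set $\alpha\subseteq\Phi$, let $G_\alpha$ be the subgroup generated by $\alpha$.

**Theorem 6** (Otto [21]; see also [22]). *For every finite set $\Phi$ and every $N\ge3$ there is a finite group $G$, generated by the elements of $\Phi$ as involutions, with the following properties.*

1. *Sending each $f\in\Phi$ to the $f$-th unit vector defines a homomorphism $G\to\mathbb Z_2^{\Phi}$.*
2. *For $2\le m\le N$ there is no coset cycle of length $m$. That is, there is no sequence $(g_t,\beta_t)_{t\in\mathbb Z_m}$ with $g_t\in G$ and $\beta_t\subseteq\Phi$ such that, for every $t$,*
$$g_{t+1}\in g_tG_{\beta_t}\quad\text{and}\quad g_tG_{\beta_{t-1}\cap\beta_t}\cap g_{t+1}G_{\beta_t\cap\beta_{t+1}}=\emptyset .$$

Otto's construction allows any finite group generated by involutions as the prescribed quotient. We only need $\mathbb Z_2^\Phi$.

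Fix such a group. For a type $i\ne0$, let $u_i(g)\in\{0,1\}$ be the parity of the number of generators with center $i$ in a word for $g$. This is well defined by property 1.

A *vertex* is a pair $v_j(g)=(j,\,gG_{\alpha_j})$ with $0\le j\le L$ and $g\in G$. We write $\lambda_v$, $B_v$ and $u_v$ for the objects attached to the type of a vertex $v$, and we call two vertices apart if their types are apart. Two distinct vertices are *adjacent* if their cosets intersect. Adjacent vertices have different types. Vertices of type $0$ are *roots*, and the other vertices form the domain $\mathcal X_q$.

**Lemma 4.1.** *This graph has the following properties.*

- *(a) It has no induced cycle of length between $4$ and $N$.*
- *(b) The cosets of the vertices of a clique have a common element.*
- *(c) If the cosets of a nonempty set of vertices have two common elements, then all their types occur in one face.*
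- *(d) If $w$ is adjacent to $x\in\mathcal X_q$ and $\lambda_w\cap B_x=\emptyset$, then $u_x$ is constant on the coset of $w$.*

### 4.3 The classifiers

Fix a root $o$. A vertex is *reached* if some path from $o$ to it has strictly increasing types. For a reached vertex $x\ne o$, let $e(x)$ be the least type of a reached neighbor of $x$, and put $e(o)=-1$. Thus $e(x)$ is always smaller than the type of $x$. For reached $x\neq o$ define

$$\Lambda(x)=\lambda_{e(x)},\qquad \operatorname{Pre}(x)=\{w:\ w\text{ is a reached neighbor of }x\text{ and } e(w)<e(x)\}.$$

Every reached neighbor of type $e(x)$ belongs to $\operatorname{Pre}(x)$.

By induction on $e(x)$, call a reached vertex $x\ne o$ *muted* if both of the following hold.

- **(M1)** $\Lambda(x)$ meets $B_x$.
- **(M2)** $\lambda_w$ meets $B_x$ for every muted $w\in\operatorname{Pre}(x)$ with $\Lambda(x)\cap B_w=\emptyset$.

The other reached vertices $x\neq o$ are *active*.

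**Lemma 4.2.** *Each set $\operatorname{Pre}(x)$ is a clique. In particular $|\operatorname{Pre}(x)|\le L$.*

If $x$ is active, the failure of (M1) or (M2) gives some $w\in\operatorname{Pre}(x)$ with $\lambda_w\cap B_x=\emptyset$. Let $h_o(x)$ be the constant value of $u_x$ on the coset of $w$. By Lemma 4.2 this value does not depend on the choice of $w$. If $x$ is not active, put $h_o(x)=0$. Let $\mathcal H_q=\{h_o: o\text{ is a root}\}$.

Each part of the rule has a purpose. Increasing paths keep the labels within a bounded distance of the root. Condition (M1) allows us to silence a vertex whose label might not be determined. Condition (M2) prevents silenced vertices from accumulating.

**Lemma 4.3.** *The class $\mathcal H_q$ shatters no set of size $d$.*

The three lemmas are proved in Appendix B. The class $\mathcal H$ of Theorem 2 is the union of the classes $\mathcal H_q$ over all primes $q>2n^4$. Its domain is the disjoint union of the sets $\mathcal X_q$, and each classifier is extended by $0$ outside its own part.

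## 5 Conclusion

Local robustness implies generalization, but it can be exponentially harder to achieve. The worst-case number of samples at which a robustness-based bound becomes useful is $2^{\Theta(d)}$, even with the best algorithm and a partition chosen with knowledge of the distribution.

The result has some limitations. The hard class is very large and artificial, and Theorem 4 rules out the same behavior for classes of polynomial dual VC dimension. We have not determined the constant in the exponent, which lies between $1/72$ and $1$. The lower bound also does not cover partitions that depend on the training set without restriction, for which Theorem 1 itself does not apply. Our result shows that a worst-case notion of local robustness needs some such dependence to explain the learning of all VC classes from polynomially many samples.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** Let $c_i=\sup_{z\in\mathcal Z_i}\ell(h,z)\in[0,1]$. Every $s\in S\cap\mathcal Z_i$ satisfies $c_i\le\ell(h,s)+\epsilon_i(h)$. Hence

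$$U(P,\Gamma,h)\le F(S,h)+\sum_{i\in T_S}\frac{n_i}n\epsilon_i(h)+\sum_i\Big(P(\mathcal Z_i)-\frac{n_i}n\Big)_+ .$$

The multinomial inequality [2, Theorem 3] gives $\sum_ia_i(P(\mathcal Z_i)-n_i/n)\le g_2$ with probability at least $1-\delta$, for weights $a_i\in[0,1]$ that may depend on the counts. Take $a_i=\mathbf 1[P(\mathcal Z_i)>n_i/n]$. The Bretagnolle–Huber–Carol inequality used in [1] gives the same conclusion with $g_1$. ∎

**Proof of Lemma 2.2.** Fix the seed and define $c_i$ as above for $h=\mathcal A_S$. Then

$$\mathbb E[\ell(\mathcal A_S,z)\mid S]\le\sum_ic_i\Pr(z\in\mathcal Z_i\mid S)\le U(P,\Gamma,\mathcal A_S)+\sum_i\big(\Pr(z\in\mathcal Z_i\mid S)-P(\mathcal Z_i)\big)_+ .$$

The last sum has expectation $\Delta$. ∎

## Appendix B. Proof of the VC bound

### B.1 Local structure of the graph

**Proof of Lemma 4.1.** By a coset we mean a left coset of some $G_\beta$. The absence of coset cycles of length two says that $G_\beta\cap G_{\beta'}=G_{\beta\cap\beta'}$. So a nonempty intersection of cosets of $G_{\beta_1},\dots,G_{\beta_r}$ is a coset of $G_{\beta_1\cap\dots\cap\beta_r}$. If it has two elements, then $\beta_1\cap\dots\cap\beta_r\neq\emptyset$. This proves (c).

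Let $3\le m\le N$, and let $(C_t)_{t\in\mathbb Z_m}$ be cosets of groups $G_{\beta_t}$ such that consecutive cosets intersect. Choose $g_t\in C_{t-1}\cap C_t$. Then $g_{t+1}\in g_tG_{\beta_t}$ and $g_tG_{\beta_{t-1}\cap\beta_t}=C_{t-1}\cap C_t$. Since this is not a coset cycle, $C_{t-1}\cap C_t\cap C_{t+1}\ne\emptyset$ for some $t$. For $m\ge4$ this gives a chord, which proves (a).

For $m=3$ it shows that three pairwise intersecting cosets have a common element. In a pairwise intersecting family we can therefore replace two cosets by their intersection and keep the family pairwise intersecting. Induction proves (b).

For (d), the vertices $w$ and $x$ have different types. If a face had the type of $x$ as its center and contained the type of $w$, then $\lambda_w$ would meet $B_x$. So none of the generators of the subgroup defining $w$ changes $u_x$. ∎

Let $W$ be a set of at most $N$ vertices. By Lemma 4.1(a), the graph induced on $W$ is chordal. It therefore has a *clique tree* [23]. This is a tree whose nodes, called *bags*, are the maximal cliques, and in which the bags containing any given vertex form a subtree. The intersection of two adjacent bags is a *separator*, and may be empty.

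For each bag $Q$, choose a common element $g_Q$ of its cosets. Distinct bags receive distinct elements, since otherwise their union would be a clique. Lemma 4.1(c) then gives:

> **(S)** A separator has at most $n+1$ vertices. They are pairwise apart, and none is a root.

In particular each root in $W$ lies in exactly one bag. Given a root $o\in W$, let $\operatorname{top}_o(x)$ be the bag containing $x$ that is closest to the bag of $o$.

The words reached, muted and active, and the symbols $e$, $\Lambda$ and $\operatorname{Pre}$, can also be defined in the graph induced on $W$. We then say that they are *computed in $W$*.

**Lemma B.1.** *Let $|W|\le N$ and $o\in W$. Computed in $W$, every reached $x\ne o$ satisfies $\operatorname{Pre}(x)\subseteq\operatorname{top}_o(x)$.*

**Proof.** Hang the clique tree from the bag of $o$. Suppose that $w\in\operatorname{Pre}(x)$ is not in $\operatorname{top}_o(x)$. Since $w$ and $x$ share a bag, $\operatorname{top}_o(w)$ is then a proper descendant of $\operatorname{top}_o(x)$ and contains $x$. In particular $w\ne o$.

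Let $w'$ be a reached neighbor of $w$ of type $e(w)$. It lies in $\operatorname{top}_o(w)$ or in a descendant of that bag. An increasing path from $o$ to $w'$ must therefore meet $\operatorname{top}_o(w)$. It does so in a reached vertex of type at most $e(w)$, which is equal or adjacent to $x$. In both cases $e(x)\le e(w)$, a contradiction. ∎

**Proof of Lemma 4.2.** Let $w_1,w_2\in\operatorname{Pre}(x)$ be distinct. For each non-root $v\in\{x,w_1,w_2\}$, choose an increasing path from $o$ to $v$ whose second-to-last vertex has type $e(v)$. Let $W$ be the union of these paths, so that $|W|\le3(L+1)\le N$.

Passing to an induced subgraph cannot decrease $e$. So the three vertices have the same values of $e$ in $W$. By Lemma B.1, $w_1$ and $w_2$ lie in one bag, and hence they are adjacent. ∎

### B.2 Few exceptions in a separator

In this subsection $|W|\le N$, $o\in W$ is a root, and everything is computed in $W$. We use the following consequence of (M1), valid for every reached $x\ne o$:

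$$w\text{ is muted and }\Lambda(x)\cap B_w=\emptyset\quad\Longrightarrow\quad e(w)\ne e(x). \tag{2}$$

**Lemma B.2.** *A separator contains at most two muted vertices.*

**Proof.** Suppose that it contains three, with $e(x_1)\le e(x_2)\le e(x_3)$. Let $r\in\{2,3\}$. By (M1), $\Lambda(x_r)$ meets $B_{x_r}$, so by (S) it misses $B_{x_1}$. By (2) we have $e(x_1)<e(x_r)$, and hence $x_1\in\operatorname{Pre}(x_r)$. Now (M2) shows that $\lambda_{x_1}$ meets $B_{x_r}$. Thus one line meets both $B_{x_2}$ and $B_{x_3}$, which contradicts (S). ∎

**Lemma B.3.** *For every bag $Q$, at most two non-root vertices $x\in Q$ have $u_x(g_{\operatorname{top}_o(x)})\ne u_x(g_Q)$.*

**Proof.** For such an $x$, the value of $u_x$ changes across some edge of the tree path from $\operatorname{top}_o(x)$ to $Q$. Let $T_x$ be the separator of that edge. It contains $x$. By Lemma 4.1(d), $\lambda_w$ meets $B_x$ for every other $w\in T_x$.

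All these edges lie on the path from the bag of $o$ to $Q$. Suppose that there are three such vertices $x_1,x_2,x_3$, listed in the order of their edges along this path, with ties allowed. Each of them belongs to every bag from its own edge up to $Q$. So $x_1\in T_{x_2}\cap T_{x_3}$ and $x_2\in T_{x_3}$. Then $\lambda_{x_1}$ meets both $B_{x_2}$ and $B_{x_3}$, although $x_2$ and $x_3$ lie in one separator. This contradicts (S). ∎

### B.3 Proof of Lemma 4.3

Suppose that a set $X$ of size $d$ is shattered by the classifiers of a set $O$ of $2^d$ roots.

**Step 1: restriction to a small graph.** For $o\in O$, let $W_o$ be the smallest set that contains $o$ and the points of $X$ reached from $o$, and that is closed under $\operatorname{Pre}$. Each application of $\operatorname{Pre}$ decreases $e$. Lemma 4.2 therefore gives $|W_o|\le1+d(L+1)^L$. Hence $W=X\cup\bigcup_{o\in O}W_o$ has at most $N$ vertices.

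Fix $o\in O$. A vertex that is reached in $W$ is reached in the whole graph, and its value of $e$ in $W$ is at least its original value. We claim that each $x\in W_o\setminus\{o\}$ is reached in $W$ and has there the same $e(x)$, the same $\operatorname{Pre}(x)$ and the same muted status. We use induction on $e(x)$.

The set $\operatorname{Pre}(x)\subseteq W_o$ contains a neighbor of type $e(x)$. So $x$ is reached in $W$ with the same $e(x)$. The members of $\operatorname{Pre}(x)$ keep their values of $e$, and no new member appears because $e$ cannot decrease. Conditions (M1) and (M2) are therefore unchanged, which proves the claim.

From now on everything is computed in $W$, and we fix a clique tree of $W$. By the claim and Lemma B.1, for all $o\in O$ and $x\in X$,

$$h_o(x)=\begin{cases}u_x(g_{\operatorname{top}_o(x)})&\text{if $x$ is active,}\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

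**Step 2: a central bag.** Removing a bag $Q$ splits the tree into *branches*. For a branch $b$, let $V_b$ be the set of vertices that lie in its bags but not in $Q$, and let $T_b$ be the separator joining it to $Q$. The sets $V_b$ partition $W\setminus Q$. All neighbors of $V_b$ lie in $V_b\cup T_b$.

Assign each point of $X$ to one bag containing it, and let $Q$ be a weighted centroid of the tree. Then $|X\cap V_b|\le d/2$ for every $b$. Call $b$ *relevant* if $V_b$ meets $X$, and put

$$Y=(X\cap Q)\cup\bigcup_{b\text{ relevant}}T_b .$$

Then $Y\subseteq Q$, and (S) gives $|Y|\le m:=d(n+1)$.

**Step 3: a separator determines the branch behind it.** We claim that, for roots $o\notin V_b$, the restriction of $h_o$ to $X\cap V_b$ depends only on which vertices of $T_b$ are reached and which are muted.

A vertex $x\in V_b$ is reached exactly when an increasing path leads to it through $V_b$ from a reached vertex of $T_b$. So the reached vertices of $V_b$ are determined, and so are their values of $e$.

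If no vertex of $T_b$ is reached, the claim follows. Otherwise let $j$ be the least type of a reached vertex of $T_b$. Every reached vertex of $V_b\cup T_b$ has type at least $j$, and $T_b$ is a clique. Hence

$$e(w)\le j\le e(x)\qquad\text{for all reached } w\in T_b\text{ and } x\in V_b .$$

By (2), a muted neighbor $w\in T_b$ of $x$ with $\Lambda(x)\cap B_w=\emptyset$ therefore always belongs to $\operatorname{Pre}(x)$. So (M2) can be evaluated without knowing $e$ on $T_b$. By induction on $e(x)$, the muted vertices of $V_b$ are determined.

Finally, for $x\in V_b$ the bag $\operatorname{top}_o(x)$ is the bag containing $x$ that is closest to $Q$. It does not depend on $o$. The claim follows from (3).

**Step 4: few possibilities on $Y$.** Since $Q$ is a clique, its reached vertices are those whose type exceeds some threshold. So there are at most $m+1$ possibilities for the reached subset of $Y$.

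We next count the muted subsets of $Y$, given the reached subset. If $o\in Q$, no vertex of $Q$ is muted. Otherwise $o\in V_b$ for some branch $b$, which need not be relevant. If no vertex of $T_b$ is reached, then no vertex of $Q$ is reached. In the remaining case, let $s$ be the reached vertex of $T_b$ of least type, and let $j$ be its type.

Every reached vertex outside $V_b$ has type at least $j$. A reached $x\in Q\setminus T_b$ is adjacent to $s$ and has no neighbor in $V_b$. So $e(x)=j$ and $\Lambda(x)=\lambda_s$.

Each $w\in\operatorname{Pre}(x)$ lies outside $V_b$ and has $e(w)<j$. It therefore has a neighbor in $V_b$, and so $w\in T_b$. Conversely, a muted $w\in T_b$ with $\lambda_s\cap B_w=\emptyset$ has $e(w)\le j$, so it belongs to $\operatorname{Pre}(x)$ by (2). Thus $x$ is muted exactly when $B_x$ meets every line in the family

$$\{\lambda_s\}\cup\{\lambda_w:\ w\in T_b\text{ is muted and }\lambda_s\cap B_w=\emptyset\}.$$

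This family does not depend on $x$. By Lemma B.2 it has at most three members.

Let $M$ be the set of all reached $x\in Y$ for which $B_x$ meets these lines. Outside $T_b$, the set $M$ agrees with the muted subset of $Y$. Inside $T_b$, there are at most two muted vertices, and by (S) there is at most one member of $M$. So the muted subset of $Y$ differs from $M$ in at most three vertices.

The set $\bigcup_{x\in Y}B_x$ has at most $nm$ points. Since two points determine at most one line, lines have at most $(nm+1)^2$ traces on it, counting the empty trace. Given the reached subset, there are therefore at most

$$(nm+1)^6(m+1)^3$$

possibilities for the muted subset of $Y$, including the empty set.

**Step 5: counting.** By (3) and Step 3, the restriction of $h_o$ to $X$ is determined by the following data.

- The relevant branch that contains $o$, or the fact that there is none: at most $d+1$ choices.
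- The values of $h_o$ on the points of $X$ in that branch: at most $2^{d/2}$ choices.
- The reached and muted subsets of $Y$: at most $(m+1)^4(nm+1)^6$ choices.
- The exceptional points of $X\cap Q$ in Lemma B.3: at most $(m+1)^2$ choices.

We have $m+1\le3dn$, $nm+1\le3dn^2$ and $n^{18}\le2^{d/4}$. It follows that

$$2^d\le2^{d/2}(3d)^{13}n^{18}\le2^{3d/4}(3d)^{13}.$$

This is false for $d\ge600$. ∎

## Appendix C. Proofs for main results

**Proof of Theorem 3.** An algorithm can ignore samples, so we may take $n=\lfloor2^{d/72}\rfloor$. Fix $q$. For $g\in G$, let $P_g$ be the uniform distribution on the examples

$$z_j(g)=\big(v_j(g),\,u_j(g)\big),\qquad j=1,\dots,L .$$

This distribution is realizable. Indeed, each $x=v_j(g)$ is adjacent to the root $o=v_0(g)$, so $e(x)=0$ and $\Lambda(x)=\emptyset$. Hence $x$ is active, and taking $w=o$ gives $h_o(x)=u_j(g)$.

Draw independent uniform types $j_1,\dots,j_n$ from $\{1,\dots,L\}$. Then draw a type $i$ by taking $\lambda_i$ uniform and each $p_{i,t}$ uniform on $\lambda_{j_t}$, all independently. The type $i$ is uniform. Therefore

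$$S=(z_{j_1}(g),\dots,z_{j_n}(g)),\qquad z=z_i(g)$$

is a coupling for $P_g$.

*The error.* The $n(n+1)$ points in these $n+1$ types are independent and uniform. Any two of them share a line with probability at most $1/q$, and there are at most $2n^4$ pairs. So $f=(i;j_1,\dots,j_n)$ is a face with probability at least $1-2n^4/q$.

Suppose that $f$ is a face, and replace $g$ by $gf$. The vertices $v_i,v_{j_1},\dots,v_{j_n}$ do not change, because $f$ belongs to each of their subgroups. The labels $u_{j_t}$ do not change, and $u_i$ flips. For each seed, the algorithm thus errs for exactly one of $g$ and $gf$. Averaging over $G$, we find some $g$ with

$$\mathbb E\,\ell(\mathcal A_S,z)\ge\frac12-\frac{n^4}q .$$

*The correlation.* Fix this $g$ and a function $\psi$. Let $\phi(p_1,\dots,p_n)$ be the average of $\psi(z_{(\lambda;p_1,\dots,p_n)}(g))$ over all lines $\lambda$. Then $\mathbb E[\psi(z)\mid S]$ is the average of $\phi$ over $\lambda_{j_1}\times\dots\times\lambda_{j_n}$.

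Write $\lambda_{j_t}=a_t+\mathbb F_q\cdot(1,c_t,c_t^2)$ with all $a_t$ and $c_t$ independent and uniform. Expand $\phi$ in the characters $\chi_\xi$ of $(\mathbb F_q^3)^n$. This gives

$$\mathbb E[\psi(z)\mid S]=\sum_\xi\hat\phi(\xi)\,\chi_\xi(a_1,\dots,a_n)\prod_{t=1}^n\mathbf 1\big[\xi_t\cdot(1,c_t,c_t^2)=0\big].$$

For $\xi\ne0$ the product equals $1$ with probability at most $2/q$, since a nonzero polynomial of degree at most two has at most two zeros. By orthogonality of the characters,

$$\operatorname{Var}\big(\mathbb E[\psi(z)\mid S]\big)\le\frac2q\sum_{\xi\ne0}|\hat\phi(\xi)|^2\le\frac2q\operatorname{Var}\psi(z).$$

Taking $q$ large completes the proof. ∎

**Proof of Theorem 2.** Suppose that $\mathcal H$ shatters $d+1$ points. They lie in one part $\mathcal X_q$, since some classifier equals $1$ on all of them. The classifiers that equal $1$ on the first point belong to $\mathcal H_q$ and shatter the other $d$ points. This contradicts Lemma 4.3. So the VC dimension is at most $d$.

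Fix an algorithm and $\eta>0$, and take $P$ and the coupling from Theorem 3. For any partition with at most $K$ areas, apply the variance bound to the indicators of the areas. We get

$$\Delta\le\tfrac12\sum_i\sqrt{\eta P(\mathcal Z_i)}\le\tfrac12\sqrt{\eta K}.$$

By Lemma 2.2, $R(\mathcal H,n,K)\ge\frac12-\eta-\frac12\sqrt{\eta K}$. Let $\eta\to0$. The reverse inequality was noted in Section 2.2. ∎

**Proof of Corollary 1.** Theorem 2 gives a realizable $P$ with $\mathbb E\,U\ge\frac12-\eta$ for every partition with at most $\lceil e^n\rceil$ areas. For these partitions the claim follows from Lemma 2.1, since $U\le1$ and the bounds are nonnegative. For larger partitions, both $g_1$ and $g_2$ are at least $1$. ∎

**Proof of Theorem 4.** Split the sample into $m=O(d^*+\ln\frac1\varepsilon)$ blocks of size $O(\frac d\varepsilon\ln\frac1\varepsilon)$. On each block, choose a consistent member of $\mathcal H$ by a fixed rule. Output the majority vote of the resulting i.i.d. classifiers $h_1,\dots,h_m$.

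Let $r(z)=\mathbb E\,\ell(h_1,z)$. By [10], the block size can be chosen so that $\mathbb E_{z\sim P}\,r(z)\le\varepsilon/8$. Take $\mathcal Z_1=\{r\le1/4\}$ and $\mathcal Z_2=\mathcal Z\setminus\mathcal Z_1$. Markov's inequality gives $P(\mathcal Z_2)\le\varepsilon/2$.

As in [5], apply the uniform convergence theorem [24] to the dual class. With probability at least $1-\varepsilon/2$,

$$\sup_{z\in\mathcal Z}\Big|\frac1m\sum_{t=1}^m\ell(h_t,z)-r(z)\Big|\le\frac15 .$$

On this event the majority vote is correct on all of $\mathcal Z_1$. Hence $\mathbb E\,U\le\varepsilon$. The first two terms on the right side of (1) sum to at most $2n_2/n$ on this event, and to at most $2$ otherwise. Their expected sum is therefore at most $2\varepsilon$. ∎

**Proof of Theorem 5.** We use labels $\pm1$ and the Gaussian model of Schmidt et al. [25]. Put $\tau^2=8\ln(n+1)/D$ and $\rho=\tau^2\sqrt n$. If $\rho>1$ the claimed bound is negative, so assume $\rho\le1$. For $\mu\in\mathbb R^D$, let $\tilde P_\mu$ be the law of $(x,y)$, where $y$ is a uniform sign and $yx\sim\mathcal N(\mu,I)$ is independent of $y$.

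Write the training examples as $y_tx_t=\mu+\zeta_t$, and put $\xi=n^{-1/2}\sum_t\zeta_t$. Define $z=(x,y)$ by a fresh sign $y$ and

$$yx=\mu+\zeta,\qquad \zeta=-\rho\,\xi+\sqrt{1-\rho^2}\,\zeta',$$

where $\zeta'$ is a fresh standard Gaussian vector. This is a coupling for $\tilde P_\mu$.

Now draw $\mu\sim\mathcal N(0,\tau^2I)$. The covariance of $yx$ with each $y_tx_t$ is $(\tau^2-\rho/\sqrt n)I=0$. So $yx$ is a centered Gaussian vector that is independent of $(S,y)$. Hence $y$ is independent of $(S,x)$, and the error on $z$, averaged over $\mu$, is exactly $1/2$.

Next fix $\mu$ and a partition, and let $\iota$ be the index of the area containing $z$. The channel from $\zeta$ to $\xi$ contracts relative entropy with respect to the standard Gaussian law by the factor $\rho^2$. This is the entropy decay form of the Gaussian logarithmic Sobolev inequality [26]. Therefore

$$I(\iota;S)=I(\iota;\xi)\le\rho^2I(\iota;\zeta)\le\rho^2\ln K .$$

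Pinsker's inequality gives $\Delta\le\rho\sqrt{(\ln K)/2}\le 6\ln(n+1)\sqrt{n\ln K}/D$.

Finally, let $P_\mu$ be $\tilde P_\mu$ conditioned on $y\langle\mu,x\rangle>0$. It is realizable, and its total variation distance from $\tilde P_\mu$ is at most $e^{-\|\mu\|^2/2}$. Replacing $\tilde P_\mu$ by $P_\mu$ changes $\mathbb E\,U$ by at most $n+1$ times this distance, for every partition. Since $\tau^2\le1$, the average change over $\mu$ is at most

$$(n+1)(1+\tau^2)^{-D/2}\le(n+1)e^{-D\tau^2/4}=\frac1{n+1}.$$

Apply Lemma 2.2 for each $\mu$ and average over $\mu$. ∎
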